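# A Simple Proof of Jennrich's Theorem for Orthogonal Rotation

Claude

*Autonomous unpublished manuscript*

Jennrich (2001) proved that, for a twice continuously differentiable criterion and a sufficiently large parameter $\alpha$, his basic singular value algorithm increases the criterion at every nonstationary point and has only stationary limit points. Both assertions are derived here from one inequality, obtained by writing two quantities as sums over the same singular values. The proof uses no Procrustes theorem, no theorem on the existence of Lagrange multipliers, and no theory of point to set mappings. It applies to every $\alpha$ that satisfies Jennrich's majorization condition, and it needs no rank assumption. It also covers bounded, variable, symmetric matrix parameters that satisfy the corresponding condition, and it bounds the number of iterations needed to meet Jennrich's stopping rule.

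Key words: factor analysis, orthogonal rotation, singular value decomposition, majorization, stationary points.

## 1. Introduction

Let $\mathcal M$ be the set of $p$ by $k$ matrices with orthonormal columns, $p\ge k$, and let $f$ be a criterion to be maximized over $\mathcal M$. In factor analysis $p=k$ and $f(T)=Q(AT)$, where $A$ is a loading matrix and $Q$ measures simple structure. Given $\alpha\ge0$, one step of the basic singular value (BSV) algorithm of Jennrich (2001) takes $T$ in $\mathcal M$ to an update $\tilde T$ as follows.

(a) Evaluate the gradient $G$ of $f$ at $T$.

(b) Write $G+\alpha T=UDV'$, where $U$ is in $\mathcal M$, $V$ is orthogonal, and $D$ is diagonal and nonnegative.

(c) Set $\tilde T=UV'$.

Any singular value decomposition may be used in (b), so the update need not be unique.

Let $(A,B)=\operatorname{tr}(A'B)$, let $\|A\|^2=(A,A)$, and let $\mathcal B$ be the ball $\|X\|\le\sqrt k$, which contains $\mathcal M$. Jennrich's majorization condition on $\alpha$ is that

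$$f(X)\ge f(T)+(G,X-T)-\tfrac12\alpha\|X-T\|^2 \tag{1}$$

for all $T$ and $X$ in $\mathcal M$. His main result (Theorems 1 and 3 and section 11.3 of his paper) has three parts. If $f$ is twice continuously differentiable on $\mathcal B$, every sufficiently large $\alpha$ satisfies (1). Under (1), a step from a nonstationary point strictly increases $f$. Under (1), every limit point of the iterates is stationary, whatever the starting value.

The original proof uses Cliff's (1966) solution of the Procrustes problem, the Lagrange multiplier theorem, the closedness of a point to set mapping, and Zangwill's convergence theorem (Luenberger, 1984). Later work offers two other routes.

The first follows the optimality gap of the linearized problem. It is used by Journée, Nesterov, Richtárik, and Sepulchre (2010, Theorem 1) for convex criteria and by R.-C. Li (2023) in a wider framework. Razaviyayn, Hong, and Luo (2013) give a related limit argument for general majorization algorithms. This route yields the simplest earlier proof known to us. It avoids Zangwill's theorem, but it still needs the Procrustes theorem and a characterization of the maximizers of a linear function on $\mathcal M$.

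The second route bounds the increase in $f$ from below by a multiple of $\|\tilde T-T\|^2$ (Journée et al., 2010, Theorem 4; Hu & Ye, 2019; J. Li & Zhang, 2019). It needs strong convexity, an additional shift, or singular values bounded away from zero. Condition (1) supplies none of these.

We will instead write down an approximate Lagrange multiplier at each step and compute its error exactly. Under (1), the squared error is at most the increase in $f$ times twice the *largest* singular value, and the theorem follows by summation. The formula we use for the linearized increase is not new. It is the computation underlying the error bound of Hu and Ye (2019), restated by Ye and Hu (2022, Theorem 2.15); see also R.-C. Li (2026). The summation is that of Journée et al. What we add is the comparison of this formula with the multiplier error, which makes the other tools unnecessary.

## 2. Majorization and Stationarity

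Jennrich also considers replacing $\alpha T$ in step (b) by $TW$, where $W$ is a positive definite matrix that may depend on $T$, as in Kiers and ten Berge (1992). It costs nothing to include this case. From now on $W$ is any symmetric $k$ by $k$ matrix, and the update is $\tilde T=UV'$, where

$$G+TW=UDV'. \tag{2}$$

The BSV algorithm has $W=\alpha I$. The majorization condition becomes

$$f(X)\ge f(T)+(G,X-T)-\tfrac12\big((X-T)W,\,X-T\big). \tag{3}$$

For $T$ and $X$ in $\mathcal M$ we have $(X-T)'(X-T)=-T'(X-T)-(X-T)'T$. Multiplying by $W$ and taking traces shows that (3) is the same as

$$f(X)-f(T)\ge(G+TW,\,X-T). \tag{4}$$

Jennrich's remaining variant uses a shift $HT$, with $T$ square and $H$ positive definite. This is the case $W=T'HT$.

A matrix $T$ in $\mathcal M$ is *stationary* if it satisfies the Lagrange equation $G=TS$ for some symmetric $S$ (see section 6.1). Jennrich's stopping index is

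$$v(T)=\|\operatorname{skm}(T'G)\|+\|(I-TT')G\|,$$

where $\operatorname{skm}(A)=\frac12(A-A')$. If $v(T)=0$, then $G=T(T'G)$ with $T'G$ symmetric, so $T$ is stationary. Moreover, for every symmetric $S$,

$$v(T)^2\le2\|G-TS\|^2. \tag{5}$$

Indeed, neither term of $v$ changes when $G$ is replaced by $R=G-TS$. The two terms are therefore at most $\|T'R\|$ and $\|(I-TT')R\|$, and the squares of these numbers add to $\|R\|^2$.

## 3. Convergence of the BSV Algorithm

The following theorem concerns a single step.

**Theorem 1.** Let $T$ be in $\mathcal M$, let $\tilde T=UV'$ be any update given by (2), and let $d$ be the largest diagonal element of $D$. If (3) holds at $X=\tilde T$, then $f(\tilde T)\ge f(T)$ and

$$v(T)^2\le4d\,\big(f(\tilde T)-f(T)\big). \tag{6}$$

In particular $f(\tilde T)>f(T)$ when $T$ is not stationary.

*Proof.* Let $E=U-TV$, so that $\tilde T-T=EV'$. Let $u_i$ and $e_i$ be the columns of $U$ and $E$, and let $d_i$ be the diagonal elements of $D$. The vector $u_i$ has length one. So does $u_i-e_i$, which is a column of $TV$. Hence $u_i'e_i=\frac12\|e_i\|^2$, and (4) gives

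$$f(\tilde T)-f(T)\ge(UDV',EV')=\sum d_i\,u_i'e_i=\tfrac12\sum d_i\|e_i\|^2\ge0. \tag{7}$$

Now take the symmetric matrix $S=VDV'-W$. By (2), $G-TS=UDV'-TVDV'=EDV'$, and so

$$\|G-TS\|^2=\sum d_i^2\|e_i\|^2. \tag{8}$$

Since $d_i^2\le d\,d_i$, the sum in (8) is at most $2d\,(f(\tilde T)-f(T))$ by (7). With (5) this proves (6). If $T$ is not stationary, the left side of (6) is positive, and hence $f(\tilde T)>f(T)$. □

Adding these inequalities gives the convergence theorem. Let $f^*$ be the maximum of $f$ on $\mathcal M$.

**Theorem 2.** Let $f$ be continuously differentiable on $\mathcal B$, let $T_0$ be in $\mathcal M$, and let $W_0,W_1,\dots$ be a bounded sequence of symmetric matrices. For each $n$ let $T_{n+1}$ be any update of $T_n$ using $W_n$, and assume (3) holds with $T=T_n$, $W=W_n$, and $X=T_{n+1}$. Then $f(T_n)$ is nondecreasing and increases strictly at each nonstationary $T_n$. The sequence $T_n$ has a limit point, and all of its limit points are stationary. Moreover,

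$$\sum_{n=0}^\infty v(T_n)^2\le4c\,\big(f^*-f(T_0)\big), \tag{9}$$

where $G_n$ is the gradient at $T_n$ and $c=\sup_n\|G_n+T_nW_n\|<\infty$.

*Proof.* The assertions about $f(T_n)$ are in Theorem 1. Because $\mathcal M$ is compact and the gradient is continuous, $c$ is finite and $T_n$ has a limit point. No singular value of $G_n+T_nW_n$ exceeds $c$, so (6) gives

$$v(T_n)^2\le4c\,\big(f(T_{n+1})-f(T_n)\big).$$

Summing over $n$ proves (9). Thus $v(T_n)\to0$. Since $v$ is continuous, it vanishes at every limit point. □

Taking $W_n=\alpha I$ gives the second and third parts of Jennrich's result for every $\alpha$ that satisfies (1). The first part is Taylor's formula, as shown in section 6.2. That section also shows that $\alpha=0$ satisfies (1) when $f$ is convex.

Jennrich's extensions assume majorization and a parameter $\alpha$ or $W$ that is a continuous function of $T$. Such a function is bounded on $\mathcal M$, so these extensions are also contained in Theorem 2.

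Under the assumptions of Theorem 2, inequality (9) also says when the algorithm stops. If $\varepsilon>0$ and

$$N>4c\,\big(f^*-f(T_0)\big)/\varepsilon^2,$$

then $v(T_n)<\varepsilon$ for some $n<N$. Y. Li, Balzano, Needell, and Lyu (2026) obtain a bound of this order, up to logarithmic factors, for linear majorization on $\mathcal M$ with an added proximal term. No added term is needed here.

## 4. When a Sufficiently Large $\alpha$ Is Not Known

Theorem 2 uses majorization only at the points actually visited, and there it can be checked. This permits the usual backtracking device (e.g., Beck & Teboulle, 2009). Fix $\delta>0$, begin with any $\alpha\ge0$ and any $T$ in $\mathcal M$, and repeat the following.

(a) Compute a BSV update $\tilde T$ of $T$.

(b) If $f(\tilde T)-f(T)\ge(G+\alpha T,\tilde T-T)$, accept $\tilde T$ as the new $T$. Otherwise keep $T$ and add $\delta$ to $\alpha$.

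**Theorem 3.** If $f$ is twice continuously differentiable on $\mathcal B$, only finitely many updates are rejected, and the accepted iterates satisfy the conclusions of Theorem 2.

*Proof.* The test in (b) is (4) at $X=\tilde T$. By section 6.2 it is always passed once $\alpha$ reaches a certain constant $\gamma$. Hence there are finitely many rejections, $\alpha$ stays bounded, and Theorem 2 applies. □

Jennrich's own modified algorithm accepts any increase in $f$. He leaves open whether its limit points are stationary, and Theorem 3 does not answer that question.

## 5. Discussion

To see what has been saved, consider the optimality gap proof in the present notation. Define

$$h(T)=\max_{X\in\mathcal M}\,(G+\alpha T,\,X-T).$$

The Procrustes theorem shows that $\tilde T$ attains this maximum, so $f(\tilde T)-f(T)\ge h(T)\ge0$. Summation gives $h(T_n)\to0$. One checks that $h$ is continuous and concludes that a limit point $T$ maximizes a linear function on $\mathcal M$. The Lagrange multiplier theorem, or an analysis of equality in the Procrustes theorem, then gives $G=TS$.

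Our proof keeps the summation. It replaces the auxiliary maximization problem and both theorems about it by (7) and (8), which together are about as long as a proof of the Procrustes theorem alone. We never need to know that the update maximizes anything, and the multiplier is given by a formula. The result is also stronger, because (9) controls the stopping index itself.

The same two sums explain why no rank condition appears. The squared step length is $\sum\|e_i\|^2$, the linearized increase is $\frac12\sum d_i\|e_i\|^2$, and the squared multiplier error is $\sum d_i^2\|e_i\|^2$. Bounding the first by the second requires a lower bound on the $d_i$. Bounding the third by the second requires only an upper bound, and compactness provides one.

As in Jennrich's theorem, the conclusion is about limit points. Convergence of the whole sequence does not follow from these assumptions. If $f=0$ and $\alpha=0$, every matrix in $\mathcal M$ is an admissible update, and the iterates may alternate between $T$ and $-T$. Results on the whole sequence, such as those of Hu and Ye (2019) and J. Li and Zhang (2019), use more structure.

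## 6. Appendix

### 6.1. Stationary Points

For symmetric $S$, the Lagrangian $f(X)-\frac12(S,X'X-I)$ has gradient $G-TS$ at $T$. Thus $G=TS$ says that this gradient vanishes, which is Jennrich's meaning of a stationary point.

The equation also gives stationarity in the geometric sense. If a differentiable curve in $\mathcal M$ passes through $T$ with velocity $Z$, differentiating $X'X=I$ shows that $T'Z$ is skew-symmetric. The derivative of $f$ along the curve is then $(TS,Z)=(S,T'Z)=0$.

### 6.2. Values of $\alpha$ That Satisfy (1)

Let $T$ and $X$ be in $\mathcal M$. The segment joining them lies in $\mathcal B$, so $\varphi(t)=f(T+t(X-T))$ is defined for $0\le t\le1$, and $\varphi'(0)=(G,X-T)$.

If $f$ is twice continuously differentiable on $\mathcal B$, let $\gamma$ be the maximum over $\mathcal B$ of the norm of its Hessian. Then $|\varphi''(t)|\le\gamma\|X-T\|^2$, and Taylor's formula gives

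$$\varphi(1)\ge\varphi(0)+\varphi'(0)-\tfrac12\gamma\|X-T\|^2.$$

Hence (1) holds for every $\alpha\ge\gamma$.

If instead $f$ is convex and differentiable on $\mathcal B$, then $\varphi(1)\ge\varphi(0)+\varphi'(0)$, and (1) holds for every $\alpha\ge0$.
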